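# Transformer Language Models Mix Rapidly at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo (MCMC) can generate text by repeatedly resampling one symbol. Tightness of a language model ensures that such a sampler has a distribution over strings to converge to, but it does not bound the time to get there. The usual bounds require weak interactions between symbols, that is, a high temperature. We prove that Gibbs sampling mixes in polynomial time for every fixed softmax Transformer, at every temperature and from every starting string. When the prompt is at least a constant fraction of the $n$ generated symbols, $O(n\log n)$ steps suffice. Both results follow from a log-Sobolev inequality for autoregressive models that has no smallness hypothesis. We also show that mixing can take exponential time for a tight recurrent network, and for a Transformer conditioned on its length.

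## 1 Introduction

A language model is usually sampled from left to right. A second family of methods starts from a complete text and revises it one symbol at a time. This is how text is drawn from masked language models (Wang and Cho, 2019; Goyal et al., 2022), and it is a common way to impose keywords or classifier scores on generation (Miao et al., 2019; Mireshghallah et al., 2022; Du et al., 2024). These methods are reliable only if the underlying Markov chain mixes.

Du et al. (2023) put autoregressive models on a measure-theoretic footing. They proved that Transformers, and recurrent neural networks (RNNs) with bounded activations, are **tight**: they generate a finite string with probability 1. One use they give for tightness is to decide whether MCMC over a model reaches the right distribution. This leaves open whether it does so in a feasible number of steps.

There is good reason to expect that it does not. Attention couples every symbol to an average of the others, as in a mean-field spin system, and such systems mix exponentially slowly at low temperature. Transformers do show low-temperature behavior: even with one layer, generation can settle into one of several modes, or never settle (Blumer et al., 2026). Accordingly, the rapid-mixing guarantee of Sana et al. (2026) for text assumes a high temperature.

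We show that no such assumption is needed for autoregressive Transformers. For each fixed Transformer there is a constant $C$ such that Gibbs sampling of $n$ symbols, after any prompt of length $m\ge1$, comes within $\varepsilon$ of its target in

$$C\,(1+n/m)^{C}\; n\log(n/\varepsilon)$$

steps (Thm. 5.3). The result allows any depth and any weights, absolute or rotary position encodings, and global, windowed or ALiBi attention.

The proof rests on a criterion for general autoregressive models (Thm. 4.2). The relaxation time per symbol is at most exponential in the *sum of squared long-range influences* of earlier symbols on later ones. For a Transformer this sum is logarithmic. The criterion also bounds KL divergence by masked-prediction loss, and it shows that no Transformer can separate two likely outcomes by a region of superpolynomially small probability.

Finally, we determine the limits of the result. The exponent $C$ cannot be chosen independently of the weights. Reweighting the model by polynomially bounded factors preserves polynomial mixing, and this bound cannot be relaxed. Mixing can be exponentially slow after conditioning on length, and for a tight RNN with one hidden unit. So although Transformers and bounded RNNs are both always tight, only Transformers always mix rapidly.

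## 2 Motivating Examples

Let $\Sigma$ be a nonempty finite alphabet and $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$. Following Du et al. (2023), an **autoregressive sequence model** (ASM) is a family of distributions $\bar p(\cdot\mid x_{<t})$ on $\overline\Sigma$, one for each prefix in $\overline\Sigma^*$. We assume throughout that all these probabilities are positive. The first $n$ symbols have law

$$P_n(x)=\prod_{t=1}^n\bar p(x_t\mid x_{<t}),\qquad x\in\overline\Sigma^{\,n}.$$

In the examples, the symbols are numbers and $S_t=x_1+\dots+x_t$.

**Example 2.1** (slow globally normalized model). Give $x\in\{-1,1\}^n$ probability proportional to $\exp(\beta S_n^2/2n)$, with $\beta>1$. This is the Curie–Weiss model. Each pair of symbols interacts with strength only $\beta/n$. Yet the mostly positive and mostly negative strings are separated by an exponentially unlikely region, and Gibbs sampling needs exponential time (Levin and Peres, 2017, Ch. 15).

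**Example 2.2** (tight but slow RNN). Let $\overline\Sigma=\{-1,0,1\}$, where $0$ is EOS, and set

$$h_0=0,\qquad h_t=\tanh(4h_{t-1}+x_t),\qquad \bar p(a\mid x_{\le t})\propto e^{a h_t}.$$

The EOS probability is bounded below, so the model is tight. The first nonzero symbol fixes the sign of $h_t$ forever. Prop. 5.5 shows that Gibbs sampling needs exponential time.

**Example 2.3** (self-reinforcing Transformer). Keep the same alphabet and embed each symbol as itself. Use a beginning-of-sequence symbol with embedding $0$ and one layer of uniform attention:

$$\mu_t=\frac{S_t}{t+1},\qquad \bar p(a\mid x_{\le t})\propto e^{\beta a\mu_t}.$$

This is a three-symbol version of an example of Blumer et al. (2026). It is tight. For large $\beta$, the running mean is driven away from $0$ toward one of two opposite values.

Ex. 2.3 has the interaction strength of Ex. 2.1 and the early commitment of Ex. 2.2. Nevertheless, it mixes in polynomial time for every $\beta$. Informally, the model can stay undecided from time $t$ to time $2t$ with constant probability, so staying undecided until time $n$ is only polynomially unlikely. Our task is to rule out exponential barriers in every Transformer, without knowing where its modes are.

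## 3 Gibbs Sampling from a Sequence Model

### 3.1 Markov Chain Background

Write $x_{-i}$ for $x$ with position $i$ omitted.

**Definition 3.1.** One step of the **Gibbs sampler** for a distribution $\pi$ on strings of length $n$ chooses $i$ uniformly and redraws $x_i$ from $\pi(\cdot\mid x_{-i})$. Its **mixing time** $t_{\rm mix}(\varepsilon)$ is the least number of steps after which its law is within total variation distance $\varepsilon$ of $\pi$, from every initial string. We take $0<\varepsilon\le1/2$.

Unless a subscript says otherwise, expectations are over $X\sim P_n$. For $f:\overline\Sigma^{\,n}\to\mathbb R$, define

$$\mathcal E(f)=\sum_{i=1}^n\mathbb E\operatorname{Var}\big(f(X)\mid X_{-i}\big).$$

The Dirichlet form of the Gibbs sampler for $P_n$ is $\mathcal E/n$. Hence an inequality $\operatorname{Var}f\le\Gamma\,\mathcal E(f)$ for all $f$ says that its spectral gap is at least $1/(n\Gamma)$.

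### 3.2 The Role of Tightness

The sampler treats EOS like any other symbol, so it can create, move and remove the end of the string. To obtain a string, we cut its state at the first EOS, if there is one. This mirrors the construction of Du et al. (2023), who define the law of an ASM on $\Sigma^*\cup\Sigma^\infty$ by cutting an infinite sequence in the same way.

After $t_{\rm mix}(\varepsilon)$ steps, the total variation distance between the cut state and that law is at most

$$\varepsilon+P_n(\Sigma^n).\tag{1}$$

This holds because the two cuts agree whenever EOS occurs among the first $n$ symbols. The second term tends to $0$ exactly when the ASM is tight. The rest of the paper concerns the time needed to make the first term small.

## 4 A Criterion for Rapid Mixing

### 4.1 Influences

For $1\le s<t\le n$, the **influence** of position $s$ on position $t$ is

$$J_{st}=\max\left|\log\frac{\bar p(a\mid x_{<t})}{\bar p(a\mid x'_{<t})}\right|.$$

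The maximum is over symbols $a$ and over prefixes that differ only at position $s$.

**Definition 4.1.** Fix $A\ge1$ and $\rho\in(0,1)$. An ASM is **$A$-regular** if $\sum_{t>s}J_{st}^2\le A$ for every $s$. Its **long-range influences** and their total are

$$L_{st}=\max\{J_{st}-A\rho^{t-s},\,0\},\qquad H_n=\sum_{1\le s<t\le n}L_{st}^2.$$

The constant $A$ may be arbitrarily large, and $\rho$ may be arbitrarily close to $1$. Let $b$ be the smallest value of $\bar p(a\mid x_{<t})$ with $t\le n$.

**Theorem 4.2.** *There is a constant $C=C(A,\rho)$ with the following property. For an $A$-regular ASM, put*

$$\Gamma=Ce^{CH_n},\qquad \Gamma_b=\big(2+\log(1/b)\big)\,\Gamma.$$

*Then, for every function $f$ and every distribution $\nu$ on $\overline\Sigma^{\,n}$,*

$$\operatorname{Var}f\le\Gamma\,\mathcal E(f),\qquad\qquad \mathrm{KL}(\nu\,\|\,P_n)\le\Gamma_b\;\mathcal E\Big(\sqrt{\nu/P_n}\Big).\tag{2}$$

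*Proof.* See App. B.4. ∎

These are a Poincaré inequality and a log-Sobolev inequality. The constant $\Gamma$ depends on neither the alphabet size nor $b$. It matters that the influences are those of the autoregressive conditionals. In Ex. 2.1, the squared *pair interactions* have a bounded sum and mixing is still exponentially slow.

### 4.2 Two Lemmata

Fix $g>0$ with $\mathbb Eg^2=1$, and let $\nu=g^2P_n$. For $1\le i\le r\le n$, define

$$G_r=\sqrt{\mathbb E[g^2\mid X_{\le r}]},\qquad D_{i,r}=\Big(\mathbb E\operatorname{Var}\big(G_r\mid X_j:\ j\le r,\ j\ne i\big)\Big)^{1/2}.$$

Thus $D_{i,r}$ measures the dependence on position $i$ that remains once the positions after $r$ are averaged out. We name the two extreme cases

$$v_i=D_{i,i},\qquad e_i=D_{i,n}.$$

The $v_i$ control $\mathrm{KL}(\nu\,\|\,P_n)$ through the chain rule, while $\sum_ie_i^2=\mathcal E(g)$. We therefore need to bound $v$ by $e$.

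**Lemma 4.3.** *For an $A$-regular ASM, there is $C=C(A)$ such that, for all $i\le r\le n$,*

$$D_{i,r}\le C\Big(e_i+\sum_{t>r}J_{it}\,v_t\Big).$$

*Proof.* See App. B.2. ∎

With $r=i$, the lemma bounds $v_i$ in terms of $e_i$ and *later* values $v_t$. This system of inequalities is triangular, so it can be solved by back substitution however large $C$ is. That is why no high-temperature hypothesis appears.

Strong influences between neighbors would make back substitution lose a constant factor at every position. The next lemma lets us step over them.

**Lemma 4.4.** *There are $C$ and $\theta\in(\rho,1)$, depending only on $A$ and $\rho$, with the following property. If $s\le r\le n$ and $J_{it}\le2A\rho^{t-i}$ whenever $s\le i<t\le r$, then*

$$v_s\le C\sum_{i=s}^r\theta^{\,i-s}D_{i,r}.$$

*Proof.* See App. B.3. ∎

### 4.3 Consequences

The following corollaries hold under the hypotheses of Thm. 4.2.

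**Corollary 4.5** (masked prediction and mixing). *Every distribution $\nu$ satisfies*

$$\mathrm{KL}(\nu\,\|\,P_n)\le\Gamma_b\sum_{i=1}^n\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid X_{-i})\,\big\|\,P_n(\cdot\mid X_{-i})\big).\tag{3}$$

*The Gibbs sampler for $P_n$ satisfies*

$$t_{\rm mix}(\varepsilon)\le\left\lceil n\,\Gamma_b\log\frac{n\log(1/b)}{\varepsilon^2}\right\rceil.$$

*Proof.* See App. B.5. ∎

If $\nu$ is a data distribution, the sum in (3) is the model's excess loss at predicting one masked symbol, summed over positions. So this loss controls the excess loss on whole texts.

**Corollary 4.6** (controlled generation). *Let $\pi$ be proportional to $wP_n$, conditioned on prescribed symbols at $k<n$ positions, where $w>0$ and $\max w/\min w\le M$. The Gibbs sampler for $\pi$ has spectral gap at least $b^k/(nM\Gamma)$.*

*Consider also a lazy Metropolis–Hastings chain that chooses a uniform position and proposes each symbol with probability at least $\eta$. Its spectral gap is at least $\eta b^k/(2nM\Gamma)$.*

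*Proof.* See App. B.5. ∎

**Corollary 4.7** (no deep barriers). *For $E\subseteq\overline\Sigma^{\,n}$, let $\partial E$ consist of the strings outside $E$ that are one substitution away from $E$. Then*

$$P_n(\partial E)\ge\frac{P_n(E)\,(1-P_n(E))}{n\Gamma}.$$

*Proof.* See App. B.5. ∎

## 5 Mixing in Common Language Models

### 5.1 Finite-Order Language Models

Suppose that the next symbol depends only on the previous $k$ symbols, with all probabilities at least $b$. Then $J_{st}\le\log(1/b)$, and $J_{st}=0$ for $t-s>k$. For large enough $A$, the model is $A$-regular and $H_n=0$. Cor. 4.5 recovers the classical $O(n\log n)$ mixing time of one-dimensional systems.

### 5.2 Transformer Language Models

**Definition 5.1.** A **Transformer** has a fixed number of layers and heads. Its input $h_j^0\in\mathbb R^d$ depends on $j$ and on the symbol at position $j$, and lies in a fixed bounded set. A head in layer $\ell$ computes

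$$o_j=\frac{\sum_{i\le j}\omega_{ji}\exp\!\big(\mathrm{score}_{ji}(h^{\ell-1}_j,h^{\ell-1}_i)\big)\,\mathrm{val}(h^{\ell-1}_i)}{\sum_{i\le j}\omega_{ji}\exp\!\big(\mathrm{score}_{ji}(h^{\ell-1}_j,h^{\ell-1}_i)\big)}.$$

For each head, $\omega_{ji}$ is one of the following:

- the constant $1$ (global attention);
- the indicator that $j-i$ is less than a fixed positive width (windowed attention);
- $e^{-c(j-i)}$ for a fixed $c>0$ (ALiBi).

The state $h_j^\ell$ is a fixed function of $h_j^{\ell-1}$ and the head outputs at $j$. This function, $\mathrm{val}$ and $\mathrm{score}_{ji}$ are bounded and Lipschitz on bounded sets, uniformly in $i$ and $j$. If $h_j$ is the state in the last layer, the next symbol is $a$ with probability proportional to $\exp(u_a^\top h_j+c_a)$.

The definition covers residual connections, the usual activations, and layer normalization with a positive stabilizing constant. It covers bounded absolute position embeddings, rotary embeddings and bounded relative biases. Any positive temperature can be absorbed into the output vectors $u_a$ and biases $c_a$.

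A Transformer and a prompt of length $m\ge1$ define an ASM over continuations. Generation from a beginning-of-sequence symbol alone is the case $m=1$.

**Lemma 5.2.** *For every Transformer there are $A$, $\rho$ and $C$ such that, for every prompt of length $m$ and every $n$, the resulting ASM is $A$-regular and*

$$H_n\le C\log(1+n/m).$$

*The constants do not depend on the output biases $c_a$.*

*Proof.* See App. C.1. ∎

**Theorem 5.3.** *For every Transformer there is $C$, independent of the output biases, such that (2) holds with*

$$\Gamma\le C(1+n/m)^C$$

*for every prompt of length $m$ and every $n$. For fixed output biases, there is $C'$ such that*

$$t_{\rm mix}(\varepsilon)\le C'(1+n/m)^C\,n\log(n/\varepsilon).$$

*Proof.* Combine Lemma 5.2, Thm. 4.2 and Cor. 4.5. For fixed biases, $b$ is bounded below because the hidden states are bounded (App. C.1). ∎

When $m=\Omega(n)$, the mixing time is $O(n\log n)$, which is the correct order even for independent uniform symbols. For every $m$, Cor. 4.6 gives polynomial mixing with $O(\log n)$ prescribed symbols and with any polynomially bounded reweighting. Reweighting by the score of a fixed Transformer classifier is one example.

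Independence from the biases lets the theorem cover tight models with long strings. Set the EOS bias to $-\log N$, for $N\ge1$, and keep the other parameters fixed. Then the EOS probability is $\Theta(1/N)$ at every step and $b=\Omega(1/N)$. By (1), it suffices to take $n$ of order $N\log(1/\varepsilon)$. The resulting language model over $\Sigma^*$ is therefore sampled to accuracy $2\varepsilon$ in time polynomial in $N$ and $\log(1/\varepsilon)$.

One small Transformer shows the limits of these results.

**Proposition 5.4.** *Consider Ex. 2.3 with a fixed $\beta\ge6$. There are $c,C>0$ such that the following hold for all large $n$, for any Markov chain that changes at most one symbol per step and has the stated stationary law.*

1. *For the law $P_n$, we have $t_{\rm mix}(1/4)\ge c\,n^{\beta/3}$.*
2. *For the language model conditioned on length $n$, we have $t_{\rm mix}(1/4)\ge c\,(4/3)^n$.*
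3. *For the law proportional to $P_n^\alpha$, where $1<\alpha\le2$, we have $t_{\rm mix}(1/4)\ge n^{-C}e^{c(\alpha-1)n}-1$.*

*Proof.* See App. C.2. ∎

Part 1 shows that the exponent in Thm. 5.3 must depend on the weights. It also shows that $e^{CH_n}$ in Thm. 4.2 cannot be replaced by $e^{o(H_n)}$.

Part 2 shows that the common practice of fixing the length can by itself make mixing exponentially slow.

Part 3 separates two notions of temperature. Lowering the temperature of each conditional always preserves polynomial mixing. Lowering the temperature of the whole distribution, by any fixed small amount, can destroy it. Moreover, $P_n^\alpha$ reweights $P_n$ with $\log M=O((\alpha-1)n)$. Letting $(\alpha-1)n/\log n$ tend to infinity slowly shows that no superpolynomial bound on $M$ guarantees polynomial mixing.

### 5.3 Recurrent Neural Language Models

Consider an RNN with a softmax output. If its state update is a uniform contraction in the previous state, the influences decay geometrically. Then $H_n=0$ for suitable $A$ and $\rho$, and mixing takes $O(n\log n)$ steps. A bounded activation, which suffices for tightness, does not suffice here.

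**Proposition 5.5.** *For the tight RNN of Ex. 2.2, every Markov chain that changes at most one symbol per step and has stationary law $P_n$ satisfies $t_{\rm mix}(1/4)\ge e^{\Omega(n)}$.*

*Proof.* See App. C.3. ∎

This also separates the distributions that the two architectures express. The RNN gives each of the events $S_n>2$ and $S_n<-2$ probability close to $1/2$, and the region between them exponentially small probability. By Cor. 4.7, no Transformer can do so.

## 6 Conclusion

Tightness guarantees that symbol-by-symbol resampling can recover a language model. For Transformers, we have shown that it does so in polynomial time, whatever the weights and temperature. Two properties are responsible. Attention makes the squared long-range influences sum to a logarithm, and autoregressive normalization lets us solve for their effect one position at a time. Recurrence can remove the first property and global renormalization can remove the second. In either case mixing can become exponentially slow.

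## Limitations

The Transformer is fixed while the length grows. Our constants, including the exponent, can be very large, and they do not give practical running times for deployed models. The law $P_n$ can of course be sampled from left to right. Our results concern its structure and the behavior of local samplers, and do not provide a faster way to generate from it.

Thm. 4.2 is a sufficient condition only. We assume Lipschitz components, whereas continuity is enough for tightness. We do not cover truncated or sparse output distributions, hard attention, discontinuous expert routing, or attention scores that grow with the length.

## A Related Work

The closest work on text is Sana et al. (2026). They study the chain defined by the tempered conditionals of a masked language model, with rapid mixing at high temperature and metastability at low temperature. Our chain uses the exact conditionals of an autoregressive model, so there is no conflict. Blumer et al. (2026) study left-to-right generation by a similar class of Transformers. They prove convergence of the empirical cache distribution above a temperature threshold and show that it can fail below one.

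Lin et al. (2021) and Pachet and Roy (2026) prove hardness results for normalization and conditioning in general polynomial-time sequence models. Golowich et al. (2026) analyze particle methods under coverage assumptions. We know of no earlier polynomial bound on Gibbs sampling that holds for all Transformer weights.

The standard routes to rapid mixing are Dobrushin-type conditions (Hayes, 2006; Caputo et al., 2015) and spectral independence (Anari et al., 2020). They require small interactions, or bounded correlations under all pinnings. Left-to-right measures of dependence have long been used to prove concentration (Marton, 1996). Blower and Bolley (2006) use them to obtain log-Sobolev inequalities for sequences in continuous spaces, without a contraction assumption.

Several parts of our proof follow known ideas:

- Revealing coordinates one at a time is the martingale method of Lu and Yau (1993).
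- Lemma 4.4 is a sweeping-out estimate of the kind used for one-dimensional systems (Zegarliński, 1990). Its coupling is adapted from chains with infinite memory (Bressaud et al., 1999).
- Lemma 5.2 combines the boundedness argument of Du et al. (2023) with a sensitivity estimate in the spirit of Hahn (2020) and Pasten et al. (2025).
- Cor. 4.6 uses the perturbation argument of Holley and Stroock (1987).
- The statistical reading of (3) follows Koehler et al. (2023).

The main new steps are Lemma 4.3 and the resulting bound in terms of $H_n$. The lemma needs only square-summable influences. This matters because $\sum_tJ_{st}$ can diverge for a Transformer, so the conditionals $P_n(\cdot\mid x_{-i})$ need not be bounded below uniformly in $n$.

## B Proofs for the Mixing Criterion (§4)

In this appendix, $C$ denotes a constant that depends only on $A$ and $\rho$. It may change from line to line. Sums over positions stop at $n$.

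### B.1 Inequalities for One Symbol

Let $p>0$ and $q$ be distributions on a finite set. Put $V(q,p)=\operatorname{Var}_p\sqrt{q/p}$. Then $V=1-\chi^2$, where $\chi=\sum_a\sqrt{p(a)q(a)}$. We use the inequalities

$$\|q-p\|_{\rm TV}^2\le V(q,p)\le\mathrm{KL}(q\,\|\,p)\le\Big(2+\log\frac1{\min p}\Big)V(q,p).\tag{4}$$

The first is Cauchy–Schwarz applied to $\sum|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$. The second follows from $1-\chi^2\le-2\log\chi$ and Jensen's inequality.

For the third, write $\operatorname{Ent}_pf=\mathbb E_p[f\log(f/\mathbb E_pf)]$. The lemma of Rothaus (1985) states that, for every real function $h$,

$$\operatorname{Ent}_p(h^2)\le\operatorname{Ent}_p\big((h-\mathbb E_ph)^2\big)+2\operatorname{Var}_ph.$$

Apply it to $h=\sqrt{q/p}$, and use $f\le\mathbb E_pf/\min p$ for $f\ge0$.

In the notation of §4.2, we have $G_t^2/G_{t-1}^2=\nu(X_t\mid X_{<t})/\bar p(X_t\mid X_{<t})$, with $G_0=1$. Therefore

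$$v_t^2=\mathbb E_\nu\,V\big(\nu(\cdot\mid X_{<t}),\,\bar p(\cdot\mid X_{<t})\big).$$

Let $\tau_t=\|\nu(\cdot\mid X_{<t})-\bar p(\cdot\mid X_{<t})\|_{\rm TV}$. By (4) and the chain rule for KL divergence,

$$\mathbb E_\nu\tau_t^2\le v_t^2,\qquad \mathrm{KL}(\nu\,\|\,P_n)\le\big(2+\log(1/b)\big)\sum_tv_t^2.\tag{5}$$

### B.2 Proof of Lemma 4.3

The case $r=n$ is immediate, so assume $r<n$. Fix the values $y$ of $(X_j)_{j\le r,\,j\ne i}$, and let $\kappa$ be the law of $X_i$ given $y$. For a symbol $c$, let $P^c$ be the law of $Z=X_{>r}$ given $y$ and $X_i=c$. Let $g_c(z)$ be the corresponding value of $g$. Put

$$F_c=\sum_zP^c(z)g_c(z)^2,\qquad \overline P=\sum_c\kappa(c)P^c,$$

$$d(a,a')^2=\sum_z\frac{P^a(z)P^{a'}(z)}{\overline P(z)}\big(g_a(z)-g_{a'}(z)\big)^2.$$

Given $y$ and $Z=z$, the symbol $X_i$ has law $\kappa(c)P^c(z)/\overline P(z)$. Draw $y$ from its marginal law, and then $a,a'$ independently from $\kappa$. We obtain

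$$D_{i,r}^2=\mathbb E_{y,a,a'}\big(\sqrt{F_a}-\sqrt{F_{a'}}\big)_+^2,\qquad 2e_i^2=\mathbb E_{y,a,a'}\,d(a,a')^2.\tag{6}$$

Now fix $y$, $a$ and $a'$. Write $\mathbb E_a$ for expectation over $Z\sim g_a^2P^a/F_a$. This is the law of $Z$ under $\nu$, given $y$ and $X_i=a$. We evaluate $\tau_t$ on the string $(y,a,Z)$.

**Step 1: factoring the likelihood ratio.** For any symbol $c$ and any $t>r$, set

$$\lambda_{c,t}=\frac{P^c(Z_t\mid Z_{<t})}{P^a(Z_t\mid Z_{<t})},\qquad \zeta_{c,t}=\mathbb E_a[\lambda_{c,t}\mid Z_{<t}].$$

Both lie in $[e^{-J_{it}},e^{J_{it}}]$. Under $P^a$, the conditional mean of $\lambda_{c,t}$ is exactly $1$. Hence $|\zeta_{c,t}-1|\le(e^{J_{it}}-e^{-J_{it}})\tau_t$. Since $J_{it}\le\sqrt A$, there is $C_0=C_0(A)$ with $e^{2J_{it}}-1\le C_0J_{it}$. It follows that

$$|\log\zeta_{c,t}|\le e^{J_{it}}|\zeta_{c,t}-1|\le C_0J_{it}\tau_t.$$

Define

$$W_c=\prod_{t>r}\frac{\lambda_{c,t}}{\zeta_{c,t}},\qquad \Xi=C_0\sum_{t>r}J_{it}\tau_t.$$

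Then, for every $c$,

$$e^{-\Xi}W_c\le P^c/P^a\le e^{\Xi}W_c.\tag{7}$$

Under $\mathbb E_a$, each factor of $W_c$ has conditional mean $1$ and differs from $1$ by at most $C_0J_{it}$. Its conditional second moment is thus at most $1+C_0^2J_{it}^2$. By regularity,

$$\mathbb E_aW_c=1,\qquad \mathbb E_aW_c^2\le e^{C_0^2A}.\tag{8}$$

By convexity, $\overline W=\sum_c\kappa(c)W_c$ satisfies the same second-moment bound.

**Step 2: a one-sided comparison.** Let $R=g_{a'}/g_a$ and $\Psi=P^{a'}/\overline P$. By (7), $\Psi\ge e^{-2\Xi}W_{a'}/\overline W$, so

$$e^{-\Xi}W_{a'}\le\sqrt{\Psi\,W_{a'}\overline W}.\tag{9}$$

We also have

$$1-R^2e^{-\Xi}=(1-e^{-\Xi})+(1-R^2)e^{-\Xi}\le\Xi+2|1-R|\,e^{-\Xi}.$$

Using (7)–(9) and Cauchy–Schwarz,

$$\begin{aligned}
1-\frac{F_{a'}}{F_a}
&=\mathbb E_a\Big[W_{a'}-R^2\frac{P^{a'}}{P^a}\Big]
\le\mathbb E_a\big[W_{a'}(1-R^2e^{-\Xi})\big]\\
&\le\mathbb E_a[W_{a'}\Xi]+2\,\mathbb E_a\Big[|1-R|\sqrt\Psi\,\sqrt{W_{a'}\overline W}\Big]\\
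&\le C\big(\mathbb E_a\Xi^2\big)^{1/2}+C\big(\mathbb E_a[\Psi(1-R)^2]\big)^{1/2}.
\end{aligned}$$

Now $F_a\,\mathbb E_a[\Psi(1-R)^2]=d(a,a')^2$ and $(\sqrt{F_a}-\sqrt{F_{a'}})_+\le\sqrt{F_a}\,(1-F_{a'}/F_a)_+$. Minkowski's inequality for $\Xi$ therefore gives

$$\big(\sqrt{F_a}-\sqrt{F_{a'}}\big)_+\le C\,d(a,a')+C\sum_{t>r}J_{it}\big(F_a\,\mathbb E_a\tau_t^2\big)^{1/2}.$$

**Step 3: averaging.** Take the $L^2$ norm over $(y,a,a')$ and apply (6). By (5), $\mathbb E_{y,a}[F_a\,\mathbb E_a\tau_t^2]=\mathbb E_\nu\tau_t^2\le v_t^2$. The lemma follows. ∎

### B.3 Proof of Lemma 4.4

Condition on $X_{<s}=x$. Let $Q$ be the conditional law of $(X_s,\dots,X_r)$. In this proof, strings are indexed by $s,\dots,r$, and $G(u)$ is the value of $G_r$ on $xu$. Put

$$\ell_k=\frac{2A\rho^k}{1-\rho},\qquad \Lambda=\exp\sum_{k\ge1}\ell_k.$$

If two prefixes of a position $t\le r$ differ only in $[s,t-k]$, their next-symbol probabilities agree within a factor $e^{\ell_k}$. Multiplying these bounds gives the first inequality below. The second follows from the first, applied at $i+1$, and Bayes' rule:

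$$Q(u_{\ge i}\mid u'_{<i})\le\Lambda\,Q(u_{\ge i}\mid u_{<i}),\qquad Q(c\mid u_{<i})\le\Lambda\,Q(X_i=c\mid u_{-i}).\tag{10}$$

**Step 1: break times.** Construct a random set $\mathcal B\subseteq\{s,s+1,\dots\}$ as follows. Include $s$. For $t>s$, let $k_t$ be the distance from $t$ to the latest earlier element of $\mathcal B$, and include $t$ with conditional probability $1-e^{-\ell_{k_t}}$.

This is a renewal process. Its gap probabilities satisfy $q_k\le\ell_k$ and $\sum_kq_k=1-1/\Lambda<1$. By dominated convergence, there is $\theta\in(\sqrt\rho,1)$ with $\sum_kq_k\theta^{-2k}\le1$. Induction on the renewal equation then gives

$$\Pr(i\in\mathcal B)\le\theta^{2(i-s)}.\tag{11}$$

**Step 2: a coupling.** Draw $U'\sim Q$ independently of $\mathcal B$. Draw $U_s$ independently from the first marginal of $Q$. For $s<t\le r$, set $U_t=U'_t$ if $t\notin\mathcal B$. If $t\in\mathcal B$, draw $U_t$ with fresh randomness from

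$$\frac{Q(\cdot\mid U_{<t})-e^{-\ell}\,Q(\cdot\mid U'_{<t})}{1-e^{-\ell}},\qquad \ell=\ell_{k_t}.$$

This is a probability distribution, because the two prefixes differ only at break times.

Let $\mathcal G_t$ be generated by $U_{\le t}$, $U'_{\le t}$ and the breaks up to $t$. Given $\mathcal G_{t-1}$, the symbol $U_t$ has law $Q(\cdot\mid U_{<t})$, and $U'_t$ has law $Q(\cdot\mid U'_{<t})$. Hence, given $\mathcal G_i$, each string continues according to $Q$ from its own prefix.

In particular, the conditional $L^2$ norms of $G(U)$ and $G(U')$ given $\mathcal G_s$ are the values of $G_s$ at $xU_s$ and $xU'_s$. The symbols $U_s$ and $U'_s$ are independent. Applying the reverse triangle inequality and averaging over $x$, we get

$$v_s\le\|G(U)-G(U')\|_2\le\sum_{i=s}^r\|G(Y^i)-G(Y^{i+1})\|_2,\qquad Y^i=U'_{<i}U_{\ge i}.\tag{12}$$

**Step 3: the law of one substitution.** The string $Y^{i+1}$ is $Y^i$ with its symbol at $i$ replaced by $U'_i$. Fix $x$, a string $u$ and a symbol $c\ne u_i$. Let $i>s$, and write $\ell=\ell_{k_i}$. On the event $U'_{<i}=u_{<i}$,

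$$\begin{aligned}
\Pr(U_{\ge i}=u_{\ge i},\,U'_i=c\mid\mathcal G_{i-1})
&=Q(c\mid u_{<i})\big[Q(u_i\mid U_{<i})-e^{-\ell}Q(u_i\mid u_{<i})\big]Q(u_{>i}\mid U_{<i}u_i)\\
&\le(1-e^{-2\ell})\,Q(c\mid u_{<i})\,Q(u_{\ge i}\mid U_{<i})\\
&\le2\Lambda^2(1-e^{-\ell})\,Q(X_i=c\mid u_{-i})\,Q(u_{\ge i}\mid u_{<i}).
\end{aligned}$$

The last line uses (10). Since $k_i$ is independent of $U'$, taking expectations gives

$$\Pr(Y^i=u,\,U'_i=c)\le2\Lambda^2\Pr(i\in\mathcal B)\;Q(u)\,Q(X_i=c\mid u_{-i}).$$

For $i=s$, the left side is $Q(u)\,Q(X_s=c)$, so the same bound holds by (10).

Multiply by the squared change in $G$, sum over $u$ and $c$, and average over $x$. By (11),

$$\|G(Y^i)-G(Y^{i+1})\|_2^2\le4\Lambda^2\theta^{2(i-s)}D_{i,r}^2.$$

Substituting into (12) proves the lemma. ∎

### B.4 Proof of Theorem 4.2

Put $T_s=\sum_{t>s}v_t^2$ and $\sigma_i^2=\sum_{t>i}L_{it}^2$, so that $\sum_i\sigma_i^2=H_n$. Let $K\ge1$ be an integer, to be chosen below. For each $s$, let $r=\min(s+K,n)$. Call $s$ **good** if $L_{it}\le\rho^K$ for all $s\le i<t\le r$, and **bad** otherwise.

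**Good positions.** If $s$ is good, the hypothesis of Lemma 4.4 holds. Combining that lemma with Lemma 4.3,

$$v_s\le C\sum_{i=s}^r\theta^{i-s}\Big(e_i+\sum_{t>r}\big(A\rho^{t-i}+L_{it}\big)v_t\Big).$$

The inner sum is empty unless $r=s+K$. We have $\sum_{t>r}L_{it}v_t\le\sigma_i\sqrt{T_s}$. Also $\theta^{i-s}\rho^{t-i}\le\theta^{t-s}$. Squaring, and applying Cauchy–Schwarz with geometric weights, we obtain

$$v_s^2\le C_1\sum_{i\ge s}\theta^{i-s}\big(e_i^2+\sigma_i^2T_s\big)+C_1(K+1)^2\sum_{t>s+K}\theta^{t-s}v_t^2.\tag{13}$$

Here $C_1$ depends on $A$ and $\rho$ but not on $K$. Choose $K$ so that $C_1(K+1)^2\sum_{k>K}\theta^k\le1/2$.

**Bad positions.** For any $s$, Lemma 4.3 with $i=r=s$ and regularity give

$$v_s^2\le C_2(e_s^2+T_s).\tag{14}$$

At most $\rho^{-2K}H_n$ pairs $(i,t)$ have $L_{it}>\rho^K$, and each makes at most $K$ positions bad. So there are at most $K\rho^{-2K}H_n$ bad positions.

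**Back substitution.** Define

$$\gamma_s=C_1\sum_{i\ge s}\theta^{i-s}\sigma_i^2+C_2\,\mathbf 1\{s\text{ is bad}\}.$$

Then $\sum_s\gamma_s\le CH_n$. Sum (13) over the good $s>j$ and (14) over the bad $s>j$:

$$T_j\le C_3\,\mathcal E(g)+\sum_{s>j}\gamma_sT_s+\tfrac12T_j.$$

Thus $T_j\le R_j$, where $R_j=2C_3\,\mathcal E(g)+2\sum_{s>j}\gamma_sT_s$. Moreover,

$$R_{j-1}=R_j+2\gamma_jT_j\le(1+2\gamma_j)R_j.$$

Iterating from $j=n$ gives

$$\sum_{t=1}^nv_t^2=T_0\le2C_3\exp\Big(2\sum_s\gamma_s\Big)\mathcal E(g)\le Ce^{CH_n}\,\mathcal E(g).\tag{15}$$

Together with (5), this proves the second inequality in (2) for positive $\nu$. The general case follows by continuity.

For the first inequality, note that (15) is homogeneous in $g$, so it holds for all positive $g$. Take $g=1+\delta f$ with $\delta$ small. Then $G_t=1+\delta\,\mathbb E[f\mid X_{\le t}]+O(\delta^2)$. Orthogonality of martingale increments gives $\sum_tv_t^2=\delta^2\operatorname{Var}f+O(\delta^3)$, while $\mathcal E(g)=\delta^2\mathcal E(f)$. Let $\delta\to0$. ∎

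### B.5 Proofs of the Corollaries

**Proof of Cor. 4.5.** For $g=\sqrt{\nu/P_n}$,

$$\mathcal E(g)=\sum_i\mathbb E_\nu\,V\big(\nu(\cdot\mid X_{-i}),\,P_n(\cdot\mid X_{-i})\big).$$

So (3) follows from (2) and (4).

By the chain rule, resampling position $i$ lowers $\mathrm{KL}(\nu\,\|\,P_n)$ by exactly the $i$th summand in (3). By convexity, one Gibbs step therefore multiplies the divergence by at most $1-1/(n\Gamma_b)$. The initial divergence is at most $n\log(1/b)$. Pinsker's inequality gives the mixing bound. ∎

**Proof of Cor. 4.6.** Consider the ASM on the free positions obtained by inserting the prescribed symbols during generation. Its influences are no larger than the original ones, and renumbering the free positions only shortens distances. So it is $A$-regular, and its total long-range influence is at most $H_n$. Thm. 4.2 applies to it with the same $\Gamma$.

The density of $\pi$ with respect to this ASM is proportional to $w$ times a product of $k$ conditional probabilities. The ratio of its maximum to its minimum is at most $Mb^{-k}$. For any law,

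$$\operatorname{Var}f=\inf_c\mathbb E(f-c)^2,\qquad \mathbb E\operatorname{Var}(f\mid X_{-i})=\inf_h\mathbb E\big(f-h(X_{-i})\big)^2.$$

Comparing these infima under the two laws shows that $\pi$ satisfies the Poincaré inequality with constant $Mb^{-k}\Gamma$. This proves the claim for the Gibbs sampler.

Now let $x$ and $x'$ in the support of $\pi$ differ only at $i$. The stationary flow from $x$ to $x'$ in the lazy Metropolis–Hastings chain is at least

$$\frac{\eta}{2n}\min\{\pi(x),\pi(x')\}\ge\frac\eta2\cdot\frac{\pi(x)\pi(x')}{n\,\pi(x_{-i})}.$$

The right side is $\eta/2$ times the Gibbs flow. Comparing Dirichlet forms finishes the proof. ∎

Both chains are reversible and have nonnegative spectrum, and $\pi\ge b^n/M$ on its support. A spectral gap $\gamma$ therefore gives mixing time at most $\lceil\gamma^{-1}\log(M/(\varepsilon b^n))\rceil$ from any string in the support (Levin and Peres, 2017, Ch. 12).

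**Proof of Cor. 4.7.** Apply (2) to $f=\mathbf 1_E$. The term $\mathbb E\operatorname{Var}(\mathbf 1_E\mid X_{-i})$ is the probability that $X\notin E$ and that resampling position $i$ moves $X$ into $E$. This is at most $P_n(\partial E)$. ∎

## C Proofs for Common Language Models (§5)

### C.1 Proof of Lemma 5.2

Here constants depend only on the Transformer, excluding its output biases. Each head returns a convex combination of its values. By induction on the layers, all hidden states therefore lie in one bounded set, whatever the input and its length. In particular, all scores are bounded.

Let $\bar\omega_{ji}=\omega_{ji}/\sum_{i'\le j}\omega_{ji'}$. There is $\rho_0\in(0,1)$ such that every head satisfies

$$\bar\omega_{ji}\le C\big(\rho_0^{\,j-i}+1/j\big).$$

Change the symbol at absolute position $k$, and let $\Delta_j^\ell$ be the norm of the resulting change in $h_j^\ell$. It vanishes for $j<k$. A head output is a ratio of two $\bar\omega$-averages of bounded Lipschitz functions of $(h_j^{\ell-1},h_i^{\ell-1})$, and the denominator is bounded away from zero. Hence, for $j\ge k$,

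$$\Delta_j^\ell\le C\sum_{i=k}^j\big(\rho_0^{\,j-i}+1/j\big)\Delta_i^{\ell-1}.\tag{16}$$

The term $i=j$ absorbs the dependence on the query and on the residual connection.

Fix $\rho\in(\rho_0,1)$. We claim that

$$\Delta_j^\ell\le C_\ell\big(\rho^{\,j-k}+k^{-1/4}j^{-3/4}\big)\qquad(j\ge k).\tag{17}$$

This holds for $\ell=0$. The induction step follows from (16) and four estimates, in which the sums run over $k\le i\le j$:

$$\sum_i\rho_0^{\,j-i}\rho^{\,i-k}\le C\rho^{\,j-k},\qquad \frac1j\sum_i\rho^{\,i-k}\le\frac Cj\le Ck^{-1/4}j^{-3/4},$$

$$\sum_i\rho_0^{\,j-i}\,i^{-3/4}\le Cj^{-3/4},\qquad \frac1j\sum_ii^{-3/4}\le4j^{-3/4}.$$

The third estimate uses $j/i\le1+j-i$.

Generated symbol $s$ has absolute position $k=m+s$. Generated symbol $t>s$ is predicted from position $j=m+t-1\ge k$. Whatever the biases, a log-softmax changes by at most twice the largest change in a logit. By (17),

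$$J_{st}\le C\rho^{\,t-s}+Ck^{-1/4}j^{-3/4}.$$

Since $k^{-1/2}\sum_{j\ge k}j^{-3/2}\le3/k$, the ASM is $A$-regular for a large enough constant $A$, and $\sum_{t>s}L_{st}^2\le C/(m+s)$. Summing over $s\le n$ gives $H_n\le C\log(1+n/m)$. ∎

### C.2 Proof of Proposition 5.4

**A bottleneck.** We use the following bound (Levin and Peres, 2017, Thm. 7.4). If $0<\pi(E)\le1/2$, and a stationary chain leaves $E$ in one step with conditional probability $\Phi$, then $t_{\rm mix}(1/4)\ge1/(4\Phi)$.

Each law $\pi$ in the proposition is invariant under $x\mapsto-x$. Let $E=\{S_n>0\}$ and $B=\{|S_n|\le2\}$. Then $(1-\pi(B))/2\le\pi(E)\le1/2$. One substitution can leave $E$ only from $E\cap B$, which has probability at most $\pi(B)/2$. Therefore

$$t_{\rm mix}(1/4)\ge\frac14\Big(\frac1{\pi(B)}-1\Big).\tag{18}$$

**A pointwise bound.** Let $\phi(z)=\log\big((1+2\cosh z)/3\big)$. Then

$$P_n(x)=3^{-n}\exp\sum_{t=0}^{n-1}\big(\beta x_{t+1}\mu_t-\phi(\beta\mu_t)\big).$$

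Since $2x_{t+1}S_t=S_{t+1}^2-S_t^2-x_{t+1}^2$, summation by parts gives

$$2\sum_{t=0}^{n-1}x_{t+1}\mu_t=\frac{S_n^2}n+\sum_{t=1}^{n-1}\frac{S_t^2}{t(t+1)}-\sum_{t=1}^n\frac{x_t^2}t.$$

For $t\ge1$, we have $S_t^2/(t(t+1))\le\min\{|\mu_t|,2\mu_t^2\}$. With $z=\beta|\mu_t|$ and $\beta\ge6$, this yields

$$\frac\beta2\cdot\frac{S_t^2}{t(t+1)}\le\min\{z/2,\;z^2/6\}\le\phi(z).$$

We check the last inequality in two cases. For $z\ge3$, we have $\phi(z)\ge z-\log3\ge z/2$. For $z\le3$, the AM–GM inequality and the fact that $z^{-2}\log\cosh z$ is decreasing give

$$\phi(z)\ge\tfrac23\log\cosh z\ge\tfrac2{27}(\log\cosh3)\,z^2\ge z^2/6.$$

It follows that

$$P_n(x)\le e^{2\beta}\,3^{-n}\exp\Big(-\frac\beta2\sum_{t=1}^n\frac{x_t^2}t\Big)\qquad\text{for all }x\in B.\tag{19}$$

**Part 1.** Summing the right side of (19) over all strings,

$$P_n(B)\le e^{2\beta}\prod_{t=1}^n\frac{1+2e^{-\beta/(2t)}}3=e^{2\beta}\prod_{t=1}^n\Big(1-\frac\beta{3t}+O(t^{-2})\Big)=O(n^{-\beta/3}).$$

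Apply (18).

**Part 2.** The conditioned law gives $x\in\{-1,1\}^n$ the weight $P_n(x)\,\bar p(0\mid x)$. By (19), the total weight of $B$ is at most $e^{2\beta}(2/3)^n$.

Along the all-ones string, $\beta\mu_t\ge3$ for $t\ge1$. Every symbol after the first therefore has conditional probability at least $0.9$. The EOS probability is bounded below, so this one string has weight $\Omega(0.9^n)$. Thus $\pi(B)=O((3/4)^n)$, and (18) applies.

**Part 3.** By (19), $\sum_{x\in B}P_n(x)^\alpha\le e^{4\beta}\,3^{-(\alpha-1)n}$. It remains to bound the normalizing constant from below.

Since $\phi'(0)=0$, $\beta\phi''(0)>1$ and $\phi'<1$, there is $\mu_*\in(0,1)$ with $\phi'(\beta\mu_*)=\mu_*$. Let $q(a)\propto e^{\beta a\mu_*}$. This distribution has mean $\mu_*$ and entropy $h<\log3$. Because $\phi''\le1$,

$$\mathrm{KL}(q^{\otimes n}\,\|\,P_n)\le\frac{\beta^2}2\sum_{t=0}^{n-1}\mathbb E_{q^{\otimes n}}(\mu_t-\mu_*)^2=O(\log n).$$

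By Jensen's inequality,

$$\log\sum_xP_n(x)^\alpha\ge\mathbb E_{q^{\otimes n}}\log\frac{P_n^\alpha}{q^{\otimes n}}=-\alpha\,\mathrm{KL}(q^{\otimes n}\,\|\,P_n)-(\alpha-1)nh.$$

Hence $\pi(B)\le n^{O(1)}\exp\big(-(\alpha-1)(\log3-h)\,n\big)$, uniformly over $1<\alpha\le2$. Apply (18). ∎

### C.3 Proof of Proposition 5.5

The law $P_n$ is invariant under $x\mapsto-x$. By (18), it suffices to show that $P_n(|S_n|\le2)\le e^{-\Omega(n)}$.

The hidden state is $0$ until the first nonzero symbol. This symbol occurs by time $\lfloor n/2\rfloor$, except with probability $3^{-\lfloor n/2\rfloor}$. By symmetry, suppose that it is $+1$. The state then becomes $\tanh1>3/4$. It stays above $3/4$, because $h\ge3/4$ implies $\tanh(4h+a)\ge\tanh2$ for every symbol $a$.

Each later symbol therefore has conditional mean at least $\phi'(3/4)>0$. There are at least $n/2$ such symbols. By the Azuma–Hoeffding inequality, $S_n\le2$ has conditional probability $e^{-\Omega(n)}$. ∎
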